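\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\sH{\mathscr{H}}
\def\sV{\mathscr{V}}
\def\sZ{\mathscr{Z}}
\def\sT{\mathscr{T}}
\def\ad{\mathrm{ad}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{center}
{\Large\bf Sharp Regularity of Adjoint States in Temperature Control of
Kobayashi--Warren--Carter Type Models:\\[0.5ex] the Critical Dimension Eight}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
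The optimality conditions of Antil, Kubota, Shirakawa and Yamazaki for regularized
Kobayashi--Warren--Carter systems assume a dimension $N\le4$, a bounded temperature
and a bounded initial orientation order. We study how far they extend on smooth
bounded domains. With a weak notion of adjoint state, they hold in every dimension
and without the two bounds. The adjoint state of the temperature has a square
integrable time-derivative in the Sobolev space of order $-s$, where
$s=\max\{0,(N-4)/4\}$. For each $N\ge5$, an example shows that no smaller $s$ is
possible. Hence, under the two bounds, the adjoint system is always solvable in the
usual variational class if $N\le8$, and can fail to be so if $N\ge9$. A second
example, for each $N\ge2$, has a frozen temperature, a constant target angle and a
Lipschitz initial angle. In it, no optimal control of the angle belongs to
$L^\infty(0,T;H^1_0)$. This disproves one regularity assertion of the work cited
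above.

\section*{Introduction}

Fix $T>0$, an integer $N\ge2$, and a bounded domain $\Omega\subset\R^N$ whose
boundary $\Gamma$ is of class $C^\infty$, with outer normal $n_\Gamma$. We write
$Q:=(0,T)\times\Omega$, $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $V_0:=H^1_0(\Omega)$.
The corresponding spaces $L^2(0,T;\,\cdot\,)$ are $\sH$, $\sV$ and $\sV_0$. Let
$\mathfrak K$ be the family of nonempty sets
$K=\{u\in\sH\mid\kappa^0\le u\le\kappa^1\}$ with measurable obstacles
$\kappa^0,\kappa^1:Q\to[-\infty,\infty]$. Those with bounded obstacles form
$\mathfrak K_0$. For $\e\ge0$ we put $f_\e(y):=\sqrt{\e^2+|y|^2}$.

Our subject is the following problem, posed in \cite{AKSY} for $\e\ge0$ and
$K\in\mathfrak K$.
\begin{description}
\item[\textmd{(OP)$_\e^K$}] Minimize, among all $[u,v]\in K\times\sH$, the cost
\[
\mathcal J_\e(u,v):=\frac{M_\eta}2|\eta-\eta_\ad|_\sH^2
+\frac{M_\theta}2|\theta-\theta_\ad|_\sH^2+\frac{M_u}2|u|_\sH^2+\frac{M_v}2|v|_\sH^2,
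\]
where the state $[\eta,\theta]$ is determined by
\[
\text{(S)}_\e\quad
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\e(\nabla\theta)=M_uu&\text{in }Q,\\
\alpha_0\partial_t\theta-\dv\bigl(\alpha(\eta)\nabla f_\e(\nabla\theta)
+\nu^2\nabla\theta\bigr)=M_vv&\text{in }Q,\\
\nabla\eta\cdot n_\Gamma=0,\quad\theta=0&\text{on }(0,T)\times\Gamma,\\
[\eta(0),\theta(0)]=[\eta_0,\theta_0]\in V\times V_0.
\end{cases}
\]
\end{description}
The system goes back to the grain boundary model of Kobayashi, Warren and Carter
\cite{KWC}. The unknowns $\eta$ and $\theta$ are the orientation order and the
orientation angle of a polycrystal, and $u$ is the temperature. For $\e>0$,
linearization at a state produces the coefficients
\begin{equation}\label{coef}
\mu:=\alpha''(\eta)f_\e(\nabla\theta),\quad\lambda:=g'(\eta),\quad
\omega:=\alpha'(\eta)\nabla f_\e(\nabla\theta),\quad
A:=\alpha(\eta)\nabla^2f_\e(\nabla\theta),
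\end{equation}
and the adjoint system
\[
\text{(Ad)}\quad
\begin{cases}
-\partial_tp-\Delta p+(\mu+\lambda)p+\omega\cdot\nabla z=M_\eta(\eta-\eta_\ad),\\
-\partial_t(\alpha_0z)-\dv\bigl((A+\nu^2)\nabla z+p\,\omega\bigr)
=M_\theta(\theta-\theta_\ad),\\
\nabla p\cdot n_\Gamma=0,\ z=0\text{ on }(0,T)\times\Gamma,\qquad p(T)=z(T)=0.
\end{cases}
\]
Its usual variational class is $\sZ:=\sZ_1\times\sZ_0$, where
\[
\sZ_1:=W^{1,2}(0,T;V^*)\cap\sV,\qquad\sZ_0:=W^{1,2}(0,T;V_0^*)\cap\sV_0.
\]

Linear systems of this form were analysed in \cite{ASY} for $N\le3$, and the control
problem was treated in \cite{AKSY1} for $N=1$. Variants with dynamic boundary
conditions and with pseudo-parabolic terms appear in \cite{KNS} and \cite{AMS}. For
(S)$_\e$ itself, the most general results known to us are those of \cite{AKSY}. They
assume $N\in\{2,3,4\}$ and single out the situation
\begin{description}
\item[\textmd{(r.s.0)}] $\e>0$, $\eta_0\in L^\infty(\Omega)$ and $K\in\mathfrak K_0$.
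\end{description}
Three of their statements concern us.
\begin{description}
\item[\textmd{$\sharp\,1$)}] Under (r.s.0), the system (Ad) at an optimal control
has a unique solution in $\sZ$, which gives the optimality conditions.
\item[\textmd{$\sharp\,2$)}] Without (r.s.0), at least one optimal control satisfies
a limiting form of these conditions.
\item[\textmd{$\sharp\,3$)}] Under (r.s.0), optimal controls obtained as limits of
optimal controls satisfy $M_vv\in L^\infty(0,T;V_0)$.
\end{description}
The restrictions come from \eqref{coef}. The term $\mu p$ is estimated through
$\mu\in L^\infty(0,T;H)$ and $V\subset L^4(\Omega)$, which requires $N\le4$. The
matrix $A$ is estimated through $|\eta|_{L^\infty(Q)}$.

We show that the true limit of $\sharp\,1$) is $N=8$, and that $\sharp\,3$) is
false. With
\[
s_N:=\max\Bigl\{0,\frac{N-4}4\Bigr\},
\]
the results can be outlined as follows. In all four, $\e>0$.
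\begin{description}
\item[Main Theorem 1 (Optimality conditions).] For all $N\ge2$, and without
$L^\infty$-bounds, (Ad) has a unique weak solution and $\mathcal J_\e$ is G\^ateaux
differentiable on $[\sH]^2$. Every optimal control satisfies the optimality
conditions.
\item[Main Theorem 2 (Regularity).] The derivative $\partial_tp$ is square
integrable in the Sobolev space of order $-s_N$. The statement $\sharp\,1$) holds
for $N\le8$. For $N\le4$ it needs no $L^\infty$-bounds, and $p$ is a strong solution.
\item[Main Theorem 3 (Sharpness).] Let $N\ge5$, $\alpha_0\equiv1$, $\alpha''(0)>0$
and $M_\eta>0$. For suitable data, $s_N$ cannot be lowered at any bounded control.
If $N\ge9$ and the temperature is the only control, $\sharp\,1$) fails for these data.
\item[Main Theorem 4 (Loss of regularity for the angle).] Let $N\ge2$ and $q>1$. On
a ball, there is a problem satisfying (r.s.0), with frozen temperature, constant
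$\theta_\ad$ and Lipschitz $\theta_0$, in which
$|v(t)|_{W^{1,q}(\Omega)}\to\infty$ as $t\downarrow0$ for every optimal $v$.
\end{description}
The estimate for $p$ is uniform as $\e\downarrow0$, so it also extends the case
$\e=0$ of $\sharp\,2$) to $N\le8$ (Corollary \ref{cor}).

Maximal regularity for heat equations with time-dependent potentials is known under
structural conditions on the potential, such as reverse H\"older inequalities
\cite{CMS,OS}. We use instead that $\mu$ is dominated by absolute values of functions
in $\sZ_1$. The relation between heat potentials and this space, on which our proof
rests, is an idea of Pierre \cite{Pierre}. Linear equations with specially designed
coefficients are known to violate maximal regularity \cite{Fackler,BMV}, and to have
singular parabolic measures \cite{FK}. In Main Theorem 4 the coefficients are not at
our disposal: they are generated by the nonlinear flow and by an unknown global
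minimizer. We adapt the technique of iterated laminates \cite{Faraco,CFM}, and we
control each lamination by the classical conservation of the Hamiltonian.

Section 1 fixes notation, and Section 2 deals with a scalar equation. The precise
statements are in Section 3. Sections 4--7 contain their proofs, in order.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We write $|\cdot|_X$, $(\cdot,\cdot)_X$ and $\langle\cdot,\cdot\rangle_X$ for the
norm, the inner product and the duality pairing of a space $X$. Also,
$a\wedge b:=\min\{a,b\}$, $B_r$ is the ball of radius $r$ about the origin, and
$\mathbf 1_E$ is the indicator of $E$. The positive constants $c,C$ may change from
line to line. We set
\[
N_*:=\max\{N,4\},\qquad q_*:=\frac{2N_*}{N_*-2},\qquad\sT_1:=\sZ_1\cap L^\infty(Q).
\]
Thus $V\subset L^{q_*}(\Omega)$ and $s_N=N_*/4-1$.
\medskip

\noindent\underline{\textbf{\textit{The Sobolev scale.}}}
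Let $\Lambda:=I-\Delta$ in $H$, with the Neumann condition. For $s\ge0$, let
$V_s:=D(\Lambda^{s/2})\subset H^s(\Omega)$ with norm $|\Lambda^{s/2}\cdot|_H$, and
let $V_{-s}$ be its dual. In this scale the indices $1$, $0$, $-1$ give $V$, $H$,
$V^*$; the explicit symbol $V_0$ remains reserved for $H_0^1(\Omega)$. A function in
$L^1(Q)$ is said to lie in $L^2(0,T;V_{-s})$ if integration against it extends
continuously from $L^2(0,T;V_s)\cap L^\infty(Q)$ to $L^2(0,T;V_s)$.
\medskip

\noindent\underline{\textbf{\textit{Known facts.}}}
We use freely Lions' existence theorem and the weak maximum principle for linear
parabolic problems with bounded coefficients. We also need the following.
\begin{description}
\item[(Fact 1)] The Neumann semigroup $e^{t\Delta}$ has a symmetric nonnegative
kernel. It is contractive on every $L^q(\Omega)$ and every $V_s$, and
$|e^{t\Delta}\varphi|_H\le Ct^{-N/4}|\varphi|_{L^1(\Omega)}$ for $t\le T$. For
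$s\in\R$, the solution operator of $\partial_tw-\Delta w=h$, $w(0)=0$, is bounded
from $L^2(0,T;V_s)$ into
$W^{1,2}(0,T;V_s)\cap L^2(0,T;V_{s+2})\subset C([0,T];V_{s+1})$. The same holds with
$\Lambda$ in place of $-\Delta$.
\item[(Fact 2)] (\cite{Aronson}, \cite[Chapter III]{LSU}) Let $B$ be a measurable
symmetric matrix field with $0<c_0\le B\le c_1$. The Dirichlet Green function of
$\partial_t-\dv(B\nabla\,\cdot\,)$ is positive and has a Gaussian upper bound. The
solution with zero initial value and source $F\in L^\infty(Q)$ is H\"older
continuous on $\overline Q$, with norm at most $C|F|_{L^\infty(Q)}$. The exponent and
the constants depend only on $c_0,c_1,Q$.
\item[(Fact 3)] (\cite{BW}) If $w\in\sZ_0$ solves
$\partial_tw-\nu^2\Delta w=F+\dv Y$, $w(0)=0$, with $F$ and $Y$ bounded, then
$|\nabla w|\in L^q(Q)$ for all $q<\infty$.
\item[(Fact 4)] (\cite[Th\'eor\`eme 3.5]{Brezis}) Let $\mathcal A$ be a
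single-valued maximal monotone operator in $H$. If $w'+\mathcal Aw=F\in C([0,T];H)$
and $w(0)\in D(\mathcal A)$, then $w$ has the right derivative
$F(0)-\mathcal Aw(0)$ at $t=0$.
\end{description}
Statements on forward problems will be applied to backward ones, and conversely, by
reversing time.

\section{Auxiliary results}

In this section $0\le\mu\in\sH$ and $F\in\sH$ are arbitrary. We consider
\begin{equation}\label{pot}
-\partial_tp-\Delta p+\mu p=F\ \text{ in }Q,\qquad\nabla p\cdot n_\Gamma=0,
\qquad p(T)=0.
\end{equation}

\subsection{Weak solutions}

A \emph{weak solution} of \eqref{pot} is a function $p\in\sV$ such that
\begin{equation}\label{potw}
\langle\partial_t\varphi,p\rangle_\sV+\int_Q(\nabla p\cdot\nabla\varphi+\mu p\varphi)
=(F,\varphi)_\sH\quad\text{for all }\varphi\in\sT_1\text{ with }\varphi(0)=0.
\end{equation}

\begin{lem}\label{L1}
There is a unique weak solution $p$. It is the weak limit in $\sV$ of the solutions
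$p_n$ with potentials $\mu\wedge n$. With $C$ independent of $\mu$,
\begin{equation}\label{pest}
|p(t)|_H^2\le C\int_t^T|F|_H^2\quad\text{for a.e. }t,\qquad
|p|_{L^\infty(0,T;L^{q_*}(\Omega))}\le C|F|_\sH.
\end{equation}
\end{lem}

\begin{proof}
Testing with $p_n$ gives a bound in $\sV$ and the first estimate for $p_n$. By
comparison, $|p_n|$ is at most the solution with potential $0$ and source $|F|$. So
Fact 1 gives the second estimate. Since $\mu\wedge n\to\mu$ in $\sH$, every weak
limit point of $\{p_n\}$ satisfies \eqref{potw} and \eqref{pest}.

For uniqueness, take $h\in L^\infty(Q)$. The Neumann solutions of
$\partial_t\varphi_n-\Delta\varphi_n+(\mu\wedge n)\varphi_n=h$, $\varphi_n(0)=0$, are
bounded in $L^\infty(Q)$. Hence $(\mu\wedge n)\varphi_n$ is bounded in $\sH$, and a
limit point $\varphi\in\sT_1$ solves the equation with potential $\mu$. If $F=0$,
this test function gives $(h,p)_\sH=0$. Thus $p=0$.
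\end{proof}

\subsection{Potentials dominated by functions in $\sZ_1$}

\begin{keyLem}\label{K1}
Suppose that $\mu\le\sum_{i=0}^N|m_i|$ with $m_i\in\sZ_1$, and let $s:=s_N$. Then
the weak solution of \eqref{pot} satisfies
\begin{equation}\label{key}
|\mu p|_{L^2(0,T;V_{-s})}^2\le C|F|_\sH^2\sum_{i=0}^N|m_i|_{\sZ_1},\qquad C=C(Q).
\end{equation}
Moreover, $p\in W^{1,2}(0,T;V_{-s})\cap L^2(0,T;V_{2-s})$, with norm at most
$C(|F|_\sH+|\mu p|_{L^2(0,T;V_{-s})})$.
\end{keyLem}

\begin{proof}
By Lemma \ref{L1}, $(\mu\wedge n)p_n\to\mu p$ weakly in $L^1(Q)$. In view of Fact 1,
it therefore suffices to prove \eqref{key} for bounded $\mu$. By density we may take
$F$ bounded as well. Then $p$ and $\rho:=\mu p^2$ are bounded.

Put $R:=\Lambda^{-s}$. If $s>0$, then
$R=c_s\int_0^\infty\tau^{s-1}e^{-\tau\Lambda}\,d\tau$ has a symmetric nonnegative
kernel. From $2p(t,x)p(t,y)\le p(t,x)^2+p(t,y)^2$ we get
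\begin{equation}\label{schur}
|\mu p|_{L^2(0,T;V_{-s})}^2=\int_Q\mu p\,R(\mu p)\le\int_Q\mu\,R\rho
\le\sum_i\int_Q|m_i|\,R\rho.
\end{equation}
This also holds for $s=0$, where $R=I$.

Let $\mathcal Gh$ denote the solution of $-\partial_tw+\Lambda w=h$, $w(T)=0$. Put
$h_0:=Fp+p^2/2$. Multiplying \eqref{pot} by $p$ gives, in the weak sense,
\[
(-\partial_t+\Lambda)\frac{p^2}2=h_0-\rho-|\nabla p|^2\le h_0-\rho.
\]
By comparison, $0\le p^2/2\le\mathcal Gh_0-\mathcal G\rho$. The operator $R$
preserves order and commutes with $\mathcal G$. Therefore
\begin{equation}\label{dom}
\mathcal GR\rho\le\bar w:=\mathcal GRh_0.
\end{equation}
By \eqref{pest} and H\"older's inequality, the norm of $h_0$ in
$L^2(0,T;L^{N_*/(N_*-1)}(\Omega))$ is at most $C|F|_\sH^2$. Since $2s+1=N_*/2-1$, we
have $V_{2s+1}\subset L^{N_*}(\Omega)$. So the same bound holds for $h_0$ in
$L^2(0,T;V_{-2s-1})$, and for $Rh_0$ in $\sV^*$. Fact 1 yields
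\begin{equation}\label{wbar}
|\bar w|_{\sZ_1}\le C|F|_\sH^2.
\end{equation}

Now let $E\subset Q$ be measurable. Put $b:=\mathbf 1_ER\rho\ge0$, $w:=\mathcal Gb$,
and $\mathcal E:=\frac12|w(0)|_H^2+|w|_\sV^2$. For every $m\in\sZ_1$,
\begin{equation}\label{pair}
|(b,m)_\sH|=\bigl|(w(0),m(0))_H+\langle\partial_tm,w\rangle_\sV+(w,m)_\sV\bigr|
\le C\mathcal E^{1/2}|m|_{\sZ_1}.
\end{equation}
By \eqref{dom} we have $w\le\bar w$, so $\mathcal E=(b,w)_\sH\le(b,\bar w)_\sH$.
Together with \eqref{wbar} and \eqref{pair}, this gives
$\mathcal E^{1/2}\le C|F|_\sH^2$, whatever the set $E$. We apply \eqref{pair} to
$m=m_i$, first with $E=\{m_i>0\}$ and then with $E=\{m_i<0\}$, and obtain
\[
\int_Q|m_i|\,R\rho\le C|F|_\sH^2|m_i|_{\sZ_1}.
\]
By \eqref{schur}, this proves \eqref{key}.
\end{proof}

\section{Main Theorems}

From now on we impose the structural assumptions of \cite{AKSY}.
\begin{description}
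\item[\textmd{(A1)}] $\nu>0$; $M_\eta,M_\theta,M_u,M_v\ge0$; and
$\eta_\ad,\theta_\ad\in\sH$.
\item[\textmd{(A2)}] $g\in C^1(\R)$ is Lipschitz and has a nonnegative primitive.
Also, $\liminf_{\xi\to-\infty}g(\xi)=-\infty$ and $\limsup_{\xi\to\infty}g(\xi)=\infty$.
\item[\textmd{(A3)}] $\alpha_0\in W^{1,\infty}(Q)$ and $\alpha\in C^2(\R)$ have
positive infima. The functions $\alpha$ and $\alpha\alpha'$ are Lipschitz,
$\alpha'(0)=0$, and $\alpha''\ge0$.
\end{description}
These imply that $\alpha'$ and $\alpha''$ are bounded. An example with
$\alpha''(0)>0$ is $\alpha(\eta)=\sqrt{1+\eta^2}$.

\begin{prop}[{\cite[Main Theorems 1 and 2]{AKSY}}]\label{P1}
Let $\e\ge0$ and $K\in\mathfrak K$.
\begin{enumerate}
\item[(i)] For every $[u,v]\in[\sH]^2$, the system {\rm(S)}$_\e$ has a unique
solution with $\eta,\theta\in W^{1,2}(0,T;H)$,
$\eta\in L^\infty(0,T;V)\cap L^2(0,T;H^2(\Omega))$ and $\theta\in L^\infty(0,T;V_0)$.
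If $\eta_0$ and $u$ are bounded, so is $\eta$.
\item[(ii)] Let $\e_n\to\e$. Let the initial pairs converge weakly in $V\times V_0$,
and let $[M_uu_n,M_vv_n]\to[M_uu,M_vv]$ weakly in $[\sH]^2$. Then the states converge
in $[C([0,T];H)]^2$, in $\sV\times\sV_0$, and weakly in $[W^{1,2}(0,T;H)]^2$.
\item[(iii)] Optimal controls exist. If $\e_n$ and the initial pairs converge as in
(ii), and $[u_n,v_n]$ are optimal for these data, then a subsequence converges in the
sense of (ii) to an optimal control of the limit problem.
\end{enumerate}
\end{prop}

This is stated in \cite{AKSY} for $N\le4$, but its proof in Sections 4 and 5 there
applies to every $N$. That proof treats (S)$_\e$ as a Lipschitz perturbation of a
subdifferential flow in $[H]^2$. It uses the compactness of $V\subset H$ and the
$H^2$-regularity of the Neumann problem, and does not use $V\subset L^4(\Omega)$.

For a state with $\e>0$ and coefficients \eqref{coef}, we introduce
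\[
\sT_0:=\bigl\{\psi\in\sZ_0\bigm|\sqrt{\alpha(\eta)}\,\nabla\psi\in[\sH]^N,\
A\nabla\psi\in[\sH]^N\bigr\},
\]
which equals $\sZ_0$ when $\eta$ is bounded. We also introduce the symmetric form
\[
\mathfrak a(p,z;\varphi,\psi):=\int_Q\bigl(\nabla p\cdot\nabla\varphi
+(\mu+\lambda)p\varphi+(A+\nu^2)\nabla\psi\cdot\nabla z
+\varphi\,\omega\cdot\nabla z+p\,\omega\cdot\nabla\psi\bigr).
\]

\begin{defn}
A \emph{weak solution} of (Ad) is a pair $[p,z]\in\sV\times\sV_0$ such that
\begin{equation}\label{adw}
\langle\partial_t\varphi,p\rangle_\sV+\langle\partial_t\psi,\alpha_0z\rangle_{\sV_0}
+\mathfrak a(p,z;\varphi,\psi)=(M_\eta(\eta-\eta_\ad),\varphi)_\sH
+(M_\theta(\theta-\theta_\ad),\psi)_\sH
\end{equation}
for all $[\varphi,\psi]\in\sT_1\times\sT_0$ that vanish at $t=0$. A \emph{solution
in $\sZ$} is a pair $[p,z]\in\sZ$ with $\mu p\in\sV^*$ and $A\nabla z\in[\sH]^N$,
which vanishes at $t=T$ and satisfies the equations in $\sV^*\times\sV_0^*$.
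\end{defn}

Under the assumptions of $\sharp\,1$), the second notion is the one used in
\cite{AKSY}. Integration by parts in time shows that a solution in $\sZ$ is a weak
solution.

\begin{mTh}\label{T1}
Let $N\ge2$, $\e>0$ and $[\eta_0,\theta_0]\in V\times V_0$.
\begin{description}
\item[\textmd{(I-A)}] At every control $[u,v]\in[\sH]^2$, the system {\rm(Ad)} has a
unique weak solution $[p,z]$. The cost is G\^ateaux differentiable there, and
$\mathcal J_\e'(u,v)=[M_u(u+p),M_v(v+z)]$.
\item[\textmd{(I-B)}] For every $K\in\mathfrak K$, every optimal control of
{\rm(OP)}$_\e^K$ satisfies
\begin{equation}\label{opt}
M_u\bigl(u-\proj_K(-p)\bigr)=0,\qquad M_v(v+z)=0.
\end{equation}
\end{description}
\end{mTh}

\begin{mTh}\label{T2}
Let $[p,z]$ be as in Main Theorem \ref{T1} (I-A).
\begin{description}
\item[\textmd{(II-A)}] We have
\begin{equation}\label{reg}
p\in W^{1,2}(0,T;V_{-s_N})\cap L^2(0,T;V_{2-s_N}),\qquad\mu p\in L^2(0,T;V_{-s_N}).
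\end{equation}
In particular, $p\in W^{1,2}(0,T;H)\cap L^2(0,T;H^2(\Omega))$ if $N\le4$.
\item[\textmd{(II-B)}] If $N\le4$, or if $N\le8$ and $\eta\in L^\infty(Q)$, then
$[p,z]$ is the unique solution of {\rm(Ad)} in $\sZ$.
\end{description}
\end{mTh}

\begin{mTh}\label{T3}
Let $N\ge5$, $\alpha_0\equiv1$, $\alpha''(0)>0$, $M_\eta>0$ and $\eta_0=0$. There are
$\theta_0\in V_0$ and $\eta_\ad\in\sH$ for which the following hold for all $\e>0$
and $\theta_\ad\in\sH$.
\begin{description}
\item[\textmd{(III-A)}] At every control with $M_uu,M_vv\in L^\infty(Q)$,
\[
p\notin W^{1,2}(0,T;V_{-s})\quad\text{whenever }0\le s<s_N.
\]
\item[\textmd{(III-B)}] Let $N\ge9$, $M_v=0$ and $K\in\mathfrak K_0$. Then
{\rm(r.s.0)} holds, but at no optimal control does {\rm(Ad)} have a solution in $\sZ$.
\end{description}
\end{mTh}

\begin{mTh}\label{T4}
Let $N\ge2$, $\e>0$ and $1<q<\infty$. Take
\begin{gather*}
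\Omega=B_1,\quad\alpha_0\equiv1,\quad\eta_0=0,\quad\theta_\ad\equiv-1,\\
K=\{g(0)\},\quad M_u=M_v=1,\quad0<M_\theta\le1/(4T^2).
\end{gather*}
Then there is a radial Lipschitz function $\theta_0$, compactly supported in
$\Omega$, such that every optimal control of {\rm(OP)}$_\e^K$ satisfies
\[
v\in C(\overline Q),\qquad v(0)\notin W^{1,q}(\Omega),\qquad
\lim_{t\downarrow0}|v(t)|_{W^{1,q}(\Omega)}=\infty.
\]
\end{mTh}

\begin{rem}
Under (r.s.0) the order $\eta$ is bounded. So the statement of
\cite[Main Theorem 3 (III-A)]{AKSY}, read in dimension $N\ge2$ for all data allowed
here, is true if and only if $N\le8$. The functions $\theta_0$ and $\eta_\ad$ of Main
Theorem \ref{T3} are unbounded, as that statement permits. We do not decide whether
$z\in\sZ_0$ when $5\le N\le8$ and $\eta$ is unbounded.
\end{rem}

\begin{rem}
The assertion $\sharp\,3$) is part of \cite[Main Theorem 3 (III-B)]{AKSY}. Applied to
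constant sequences of data, it gives an optimal control with
$v\in L^\infty(0,T;V_0)$. Main Theorem \ref{T4} with $q=2$ contradicts this. The
argument given in \cite{AKSY} yields $L^2(0,T;V_0)$, and our example does not affect
the statement with that space. The example also shows that $z$, unlike $p$, need not
belong to $W^{1,2}(0,T;H)\cap L^2(0,T;H^2(\Omega))$, even for $N=2$.
\end{rem}

\section{Proof of Main Theorem \ref{T1}}

Fix a control and its state. Put $\beta:=\alpha(\eta)$, $\beta_n:=\beta\wedge n$ and
$A_n:=\beta_n\nabla^2f_\e(\nabla\theta)$. Then $0\le A_n\le\beta_n/\e$, while
$\lambda$ and $\omega$ are bounded independently of $\e$.

\begin{lem}\label{L2}
Let $D_n$ be symmetric matrix fields with $0\le D_n\le\beta/\e$ and $D_n\to A$ a.e.
Suppose that $w_n\to w$ weakly in $\sV_0$, and that $D_n^{1/2}\nabla w_n$ is bounded
in $[\sH]^N$. Then
$\int_QD_n\nabla w_n\cdot\nabla\psi\to\int_QA\nabla w\cdot\nabla\psi$ for all
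$\psi\in\sT_0$.
\end{lem}

\begin{proof}
If $\sqrt\beta\,Y\in[\sH]^N$, then $D_n^{1/2}Y\to A^{1/2}Y$ in $[\sH]^N$ by dominated
convergence. Bounded fields $Y$ identify the weak limit of $D_n^{1/2}\nabla w_n$ as
$A^{1/2}\nabla w$. The choice $Y=\nabla\psi$ then gives the claim.
\end{proof}

The next lemma replaces the $L^\infty$-bound on $\eta$. For $b\in L^\infty(Q)$, let
$w_n\in\sZ_0$ solve
\begin{equation}\label{wn}
\alpha_0\partial_tw_n+bw_n-\dv\bigl((A_n+\nu^2)\nabla w_n+Y\bigr)=F,\qquad w_n(0)=0.
\end{equation}
After truncation and reversal of time, the second equation of (Ad) has this form.

\begin{lem}\label{L3}
Assume one of the following:
\begin{enumerate}
\item[(a)] $Y=0$ and $F\in L^\infty(Q)$;
\item[(b)] $N\le4$, $|Y|\in L^\infty(0,T;L^4(\Omega))$ and $F\in\sH$.
\end{enumerate}
Then a subsequence of $\{w_n\}$ converges weakly in $\sZ_0$ to some $w\in\sT_0$,
which solves \eqref{wn} in $\sV_0^*$ with $A$ in place of $A_n$.
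\end{lem}

\begin{proof}
In case (a), $\{w_n\}$ is bounded in $L^\infty(Q)$ by the maximum principle. We claim
that in case (b) it is bounded in $L^\infty(0,T;L^4(\Omega))$. Let $\Psi(0)=0$ and
$\Psi'(\xi)=\xi(\xi^2\wedge m^2)$. Put $W:=|w_n|(|w_n|\wedge m)$ and
$E:=\int_\Omega\alpha_0\Psi(w_n)$, so that $E$ is comparable to $|W|_H^2$. Testing
with $\Psi'(w_n)$ gives
\[
E'+c|\nabla W|_H^2\le CE+C|Y|_{L^4}^2|W|_H+|F|_H|W|_{L^3}^{3/2}.
\]
Here $|W|_{L^3}^{3/2}\le|W|_H^{1/2}|W|_{L^4}\le C|W|_H^{1/2}|\nabla W|_H$. Hence
$E'\le C(1+|F|_H^2)(1+E)$. Gronwall's lemma and $m\to\infty$ prove the claim.

Next we test \eqref{wn} with $\beta_nw_n$. The preceding bounds give
$w_n\nabla\eta\in[\sH]^N$ and $w_n^2\partial_t\eta\in L^1(Q)$; in case (b) we use
$|\nabla\eta|\in L^2(0,T;L^4(\Omega))$. So the test function lies in $\sV_0$.
Mollifying $w_n$ in time and using dominated convergence, we get
\[
\langle\partial_tw_n,\alpha_0\beta_nw_n\rangle_{\sV_0}
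\ge-\frac12\int_Qw_n^2\,\partial_t(\alpha_0\beta_n).
\]
Since $A_n+\nu^2\le C\beta_n$, Young's inequality leads to
\[
\int_Q\beta_n(A_n+\nu^2)\nabla w_n\cdot\nabla w_n
\le C\int_Q\Bigl(w_n^2\bigl(\beta+|\partial_t\eta|+|\nabla\eta|^2\bigr)
+\beta|Y|^2+\beta|Fw_n|\Bigr).
\]
The right side is bounded in both cases. Moreover,
$|A_n\nabla w_n|^2\le\e^{-1}\beta_nA_n\nabla w_n\cdot\nabla w_n$. Thus
$\sqrt{\beta_n}\nabla w_n$ and $A_n\nabla w_n$ are bounded in $[\sH]^N$, and $w_n$ is
bounded in $\sZ_0$. The weak limits are identified because
$\sqrt{\beta_n}\to\sqrt\beta$ and $A_n\to A$ in $L^2(Q)$.
\end{proof}

\paragraph{Proof of Main Theorem \ref{T1} (I-A).}
For $[h,k]\in[\sH]^2$, we call $[\chi,\gamma]\in\sV\times\sV_0$ a weak solution of the
linearized system if
\begin{equation}\label{lin}
-\langle\partial_t\varphi,\chi\rangle_\sV
-\langle\partial_t(\alpha_0\psi),\gamma\rangle_{\sV_0}
+\mathfrak a(\chi,\gamma;\varphi,\psi)=(M_uh,\varphi)_\sH+(M_vk,\psi)_\sH
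\end{equation}
for all $[\varphi,\psi]\in\sT_1\times\sT_0$ that vanish at $t=T$.

\emph{Existence and duality.} Replace $\mu,A$ by $\mu\wedge n,A_n$. Then both systems
have bounded coefficients and are solvable in $\sZ$. The energy estimates involve
only $\nu$, $\alpha_0$ and the bounds of $\lambda$ and $\omega$. They bound the
solutions in $\sV\times\sV_0$, and also $A_n^{1/2}\nabla z_n$ and
$A_n^{1/2}\nabla\gamma_n$ in $[\sH]^N$. By Lemma \ref{L2}, weak limit points satisfy
\eqref{adw} and \eqref{lin}. The identity
\begin{equation}\label{dual}
(M_\eta(\eta-\eta_\ad),\chi)_\sH+(M_\theta(\theta-\theta_\ad),\gamma)_\sH
=(M_uh,p)_\sH+(M_vk,z)_\sH
\end{equation}
holds for the truncated solutions by integration by parts. It passes to the limit.

\emph{Uniqueness.} Let $[\chi,\gamma]$ satisfy \eqref{lin} with $h=k=0$. We regard
$\lambda\chi+\omega\cdot\nabla\gamma$ and $\chi\omega$ as given data in two scalar
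equations. The first has at most one weak solution, by Lemma \ref{L1}. So has the
second: by Lemma \ref{L3} (a), its dual equation is solvable in $\sT_0$ for every
bounded source, and these solutions are admissible tests. Each component is therefore
the weak limit of the solutions of the truncated scalar problems. It inherits their
energy estimates:
\[
|\chi(t)|_H^2\le C\int_0^t\bigl(|\chi|_H^2+|\nabla\gamma|_H^2\bigr),\qquad
\int_0^t|\nabla\gamma|_H^2\le C\int_0^t|\chi|_H^2.
\]
Gronwall's lemma gives $\chi=\gamma=0$. The same argument applies to (Ad).

We record a by-product. The component $z$ is the weak limit of the solutions of its
own truncated equation, with $Y=p\omega$ fixed. If $\eta$ is bounded, then $A_n=A$
for large $n$, and so $z\in\sZ_0$ solves that equation in $\sV_0^*$.

\emph{Differentiability.} Let $[\eta^\delta,\theta^\delta]$ be the state of
$[u+\delta h,v+\delta k]$, and put
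$[\chi^\delta,\gamma^\delta]:=\delta^{-1}[\eta^\delta-\eta,\theta^\delta-\theta]$. A
bar will denote the mean of a function over the segment from $\eta$ to $\eta^\delta$,
or from $\nabla\theta$ to $\nabla\theta^\delta$. Subtracting the equations gives
\begin{gather*}
\partial_t\chi^\delta-\Delta\chi^\delta
+\bigl(\overline{\alpha''}f_\e(\nabla\theta)+\overline{g'}\bigr)\chi^\delta
+\alpha'(\eta^\delta)\overline{\nabla f_\e}\cdot\nabla\gamma^\delta=M_uh,\\
\alpha_0\partial_t\gamma^\delta-\dv\bigl((A^\delta+\nu^2)\nabla\gamma^\delta
+\chi^\delta\,\overline{\alpha'}\,\nabla f_\e(\nabla\theta^\delta)\bigr)=M_vk,
\qquad A^\delta:=\beta\,\overline{\nabla^2f_\e}.
\end{gather*}
For fixed $\delta$, the lower order terms and the flux are square integrable, because
$\alpha'$ and $\nabla f_\e$ are bounded. We may thus test with
$[\chi^\delta,\gamma^\delta]$. This bounds the pair in $\sV\times\sV_0$, and
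$(A^\delta)^{1/2}\nabla\gamma^\delta$ in $[\sH]^N$.

By Proposition \ref{P1} (ii), every sequence $\delta\to0$ has a subsequence along
which all coefficients converge a.e. The potential
$\overline{\alpha''}f_\e(\nabla\theta)$ then converges to $\mu$ in $\sH$, and Lemma
\ref{L2} applies to $A^\delta$. So all weak limit points satisfy \eqref{lin}. By
uniqueness, $[\chi^\delta,\gamma^\delta]\to[\chi,\gamma]$ weakly. Expanding the
squares in $\mathcal J_\e$ and using \eqref{dual}, we conclude that
\[
\lim_{\delta\to0}\frac{\mathcal J_\e(u+\delta h,v+\delta k)-\mathcal J_\e(u,v)}\delta
=M_u(u+p,h)_\sH+M_v(v+z,k)_\sH.
\]
This proves (I-A). \qed

\paragraph{Proof of Main Theorem \ref{T1} (I-B).}
At a minimizer over the convex set $K\times\sH$, (I-A) gives $M_v(v+z)=0$ and
$M_u(u+p,\tilde u-u)_\sH\ge0$ for all $\tilde u\in K$. This is \eqref{opt}. \qed

\section{Proof of Main Theorem \ref{T2}}

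We first check the hypothesis of Key-Lemma \ref{K1}.

\begin{lem}\label{L4}
For $\e>0$, every state satisfies $\partial_i\theta\in\sZ_1$, $i=1,\dots,N$. With $C$
independent of $\e$,
\[
|\partial_i\theta|_{\sZ_1}\le C\bigl(|M_vv|_\sH+|\partial_t\theta|_\sH
+|\alpha(\eta)|_\sV\bigr).
\]
\end{lem}

\begin{proof}
For a.e. $t$, put $\beta:=\alpha(\eta(t))\in V$ and
$h:=(M_vv-\alpha_0\partial_t\theta)(t)\in H$. Then $\theta(t)$ minimizes the
continuous, strongly convex functional
$\int_\Omega\bigl(\beta f_\e(\nabla w)+\frac{\nu^2}2|\nabla w|^2-hw\bigr)$ on $V_0$.
Let $w$ be the minimizer on the span of the first $n$ Dirichlet eigenfunctions. It is
smooth, $w=\Delta w=0$ on $\Gamma$, and $w\to\theta(t)$ in $V_0$ as $n\to\infty$.

Put $X:=\beta\nabla f_\e(\nabla w)$. Testing with $-\Delta w$ and integrating by
parts, we get
\[
\nu^2|\Delta w|_H^2+\sum_{i,j}\int_\Omega\partial_iX_j\,\partial_{ij}w
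-\int_\Gamma X\cdot\nabla^2w\,n_\Gamma=-(h,\Delta w)_H.
\]
Since $f_\e$ is convex and $|\nabla f_\e|\le1$, the sum is at least
$-\int_\Omega|\nabla\beta||\nabla^2w|$. On $\Gamma$, the field $X$ is normal and
$|X|\le\beta$. Also, $w=\Delta w=0$ on $\Gamma$ implies
$|n_\Gamma\cdot\nabla^2w\,n_\Gamma|\le C|\nabla w|$ there, where $C$ bounds the mean
curvature. By the trace theorem, the boundary integral is at most
$C|\beta|_V|w|_{H^2}$ in absolute value.

Using $|w|_{H^2}\le C|\Delta w|_H$ and letting $n\to\infty$, we find
$|\theta(t)|_{H^2}\le C(|h|_H+|\beta|_V)$. Finally, the Dirichlet condition gives
$(\partial_i\theta,\varphi)_H=-(\theta,\partial_i\varphi)_H$ for all $\varphi\in V$.
Hence $|\partial_t\partial_i\theta|_{\sV^*}\le|\partial_t\theta|_\sH$.
\end{proof}

\paragraph{Proof of Main Theorem \ref{T2}.}
The function $p$ is the weak solution of \eqref{pot} with
\begin{equation}\label{F}
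F:=M_\eta(\eta-\eta_\ad)-\lambda p-\omega\cdot\nabla z\in\sH.
\end{equation}
We have $\mu\le|\alpha''|_{L^\infty(\R)}\bigl(\e+\sum_i|\partial_i\theta|\bigr)$. So
(II-A) follows from Lemma \ref{L4} and Key-Lemma \ref{K1}.

If $N\le8$, then $s_N\le1$. Hence $p\in\sZ_1$ and $\mu p\in\sV^*$, and \eqref{potw}
gives the first equation in $\sV^*$ together with $p(T)=0$. For bounded $\eta$, the
second equation was treated in Section 4. If $N\le4$, then $q_*=4$, so
$|p\omega|\in L^\infty(0,T;L^4(\Omega))$ by \eqref{pest}. Lemma \ref{L3} (b) then
shows that $z\in\sT_0$, that $z(T)=0$, and that the second equation holds in
$\sV_0^*$. Uniqueness follows from Main Theorem \ref{T1}. This proves (II-B). \qed
\medskip

We can now pass to the singular limit as in \cite[Section 7]{AKSY}.

\begin{cor}\label{cor}
Let $N\le8$ and $K\in\mathfrak K$. Then {\rm(OP)}$_0^K$ has an optimal control, with
state $[\eta,\theta]$, for which \eqref{opt} holds with some
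$[p,z]\in\sZ_1\times\sV_0$. The function $p$ satisfies \eqref{reg} with
$\mu=\alpha''(\eta)|\nabla\theta|$, and
\begin{gather*}
-\partial_tp-\Delta p+(\mu+g'(\eta))p+\alpha'(\eta)\xi^\circ=M_\eta(\eta-\eta_\ad)
\ \text{ in }\sV^*,\qquad p(T)=0,\\
-\partial_t(\alpha_0z)+\zeta^\circ
-\dv\bigl(\nu^2\nabla z+\alpha'(\eta)p\,\sigma^\circ\bigr)
=M_\theta(\theta-\theta_\ad)\ \text{ in }\mathscr D'(Q).
\end{gather*}
Here $\sigma^\circ\in\partial f_0(\nabla\theta)$ a.e., $\xi^\circ\in\sH$ and
$\zeta^\circ\in\mathscr D'(Q)$. They are the weak limits of
$\nabla f_\e(\nabla\theta)$, $\nabla f_\e(\nabla\theta)\cdot\nabla z$ and
$-\dv(A\nabla z)$, evaluated at optimal controls along a sequence $\e_n\downarrow0$.
\end{cor}

\begin{proof}
Take optimal controls of (OP)$_{\e_n}^K$ that converge as in Proposition \ref{P1}
(iii). Their adjoint states $[p_n,z_n]$ are bounded in $\sV\times\sV_0$, because the
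energy estimate does not involve $\e$. By Lemma \ref{L4} and Key-Lemma \ref{K1}, the
norms in \eqref{reg} are bounded too. The Aubin--Lions lemma gives $p_n\to p$ in
$\sH$ along a subsequence. The potentials $\mu_n$ converge to $\mu$ in $\sH$. Hence
$\mu_np_n\to\mu p$ in $L^1(Q)$, and weakly in $\sV^*$.

The sequences defining $\sigma^\circ$ and $\xi^\circ$ are bounded in $L^\infty(Q)$
and $\sH$. Along a further subsequence, \eqref{opt} and all terms of (Ad) other than
$\dv(A\nabla z)$ therefore converge. That term then converges by the equation.
Finally, $\nabla\theta_n\to\nabla\theta$ strongly, so the subgradient inequalities
for $f_{\e_n}$ give $\sigma^\circ\in\partial f_0(\nabla\theta)$.
\end{proof}

\section{Proof of Main Theorem \ref{T3}}

The initial angle will be a sum of wave packets. A packet of width $r$ and nearly
unit energy has a gradient of size nearly $r^{-N/2}$. We choose its frequency so that
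it lives for a time of about $r^{N/2}$. It then acts on $p$ as a short pulse of
absorption. For $N>4$, the pulse is much shorter than the diffusion time $r^2$.

\paragraph{Step 1: the data.}
Assume $0\in\Omega$. For $k\ge1$ put
\[
\ell_k:=N^k,\qquad r_k:=e^{-\ell_k},\qquad a_k:=\ell_k^{-1}r_k^{-N/2},\qquad
\tau_k:=\ell_k^2/a_k=\ell_k^3r_k^{N/2}.
\]
Since $N\ge5$, we have $a_kr_k^2\ge\ell_k^{-1}e^{\ell_k/2}\ge1$ and
$\tau_k=o(r_k^2)$. The functions
\[
G_k(t,x):=\Bigl(\frac{r_k^2}{r_k^2+\nu^2t}\Bigr)^{N/2}
\exp\frac{-|x|^2/4+i\sqrt{a_k}\,r_k^2x_1-a_kr_k^2\nu^2t}{r_k^2+\nu^2t}
\]
solve $\partial_tG_k=\nu^2\Delta G_k$ on $\R^N$. Let
$\Theta_k:=\sqrt{a_k}\operatorname{Im}G_k$. Differentiating, and using
$r_k^{-1}\le\sqrt{a_k}$, we get
\begin{equation}\label{gauss}
|\Theta_k|+|\nabla\Theta_k|\le Ca_k
\exp\Bigl(-\frac{|x|^2/8+a_kr_k^2\nu^2t}{r_k^2+\nu^2t}\Bigr).
\end{equation}
In particular $|\Theta_k(0)|_{H^1(\R^N)}\le C/\ell_k$. So $\Theta:=\sum_k\Theta_k$
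solves the heat equation with initial value in $H^1(\R^N)$.

Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $0$. Choose
$\phi\in C_c^\infty(B_2)$ with $0\le\phi\le1$ and $\phi=1$ on $B_1$, and put
$\phi_k:=\phi(\cdot/r_k)$. We define
\[
\theta_0:=\zeta\,\Theta(0),\qquad\eta_\ad:=-\frac{F_1}{M_\eta},\qquad
F_1:=\sum_k\ell_k^{-1}r_k^{-(N+2)/2}\,\mathbf 1_{(0,r_k^2)}(t)\,\phi_k(x)\in\sH.
\]
Fix $\e>0$, $\theta_\ad$, and a control as in (III-A). The constants below do not
depend on $k$.

\paragraph{Step 2: the potential.}
Since $\alpha'(\xi)\xi\ge0$, comparison with $\pm C(e^{Ct}-1)$ gives
$|\eta(t,x)|\le Ct$. Consequently
\begin{equation}\label{small}
|\omega(t,x)|\le Ct,\qquad\text{and}\qquad
\mu\ge\tfrac12\alpha''(0)|\nabla\theta|\ \text{ for small }t.
\end{equation}
The remainder $w:=\theta-\zeta\Theta\in\sZ_0$ vanishes at $t=0$ and solves
\[
\partial_tw-\nu^2\Delta w=M_vv+\nu^2(2\nabla\zeta\cdot\nabla\Theta+\Theta\Delta\zeta)
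+\dv\bigl(\alpha(\eta)\nabla f_\e(\nabla\theta)\bigr).
\]
On the support of $\nabla\zeta$, the quotient in \eqref{gauss} is at least
$\min\{cr_k^{-2},a_kr_k^2\}$. So $\Theta$ and $\nabla\Theta$ are bounded there. By
Fact 3, $|\nabla w|\in L^{N+2}(Q)$.

From now on $k$ is large, and we write $\ell,r,a,\tau$ without the index. We claim
that
\begin{gather}
S:=\bigl\{(t,x)\in(\tfrac1{2a},\tfrac1a)\times B_r\bigm|\mu\ge ca\bigr\}
\ \text{ has measure at least }\ cr^N/a,\label{pulse}\\
\int_\tau^{r^2}\!\!\int_{B_{2r}}\mu\le Cr^{N+1}.\label{quiet}
\end{gather}

The packets with $j<k$ satisfy
$\sum_{j<k}|\nabla\Theta_j|\le Cr_{k-1}^{-N/2}=Cr^{-1/2}$. For $j\ge k$ and
$t\ge\tau_j$, \eqref{gauss} gives $|\nabla\Theta_j|\le Ca_je^{-\nu^2\ell_j^2/2}$,
which is summable in $j$. Hence $\mu\le C(r^{-1/2}+|\nabla w|)$ on
$(\tau,r^2)\times B_{2r}$. H\"older's inequality gives \eqref{quiet}.

Now consider the cylinder in \eqref{pulse}. Since $\tau_{k+1}\le1/(2a)$, the packets
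with $j\ne k$ contribute $O(r^{-1/2})=o(a)$ to $\nabla\theta$ there. Also $t=o(r^2)$,
$c\le|G_k|\le1$, and
\[
\partial_1\Theta_k=a|G_k|\cos\frac{\sqrt a\,r^2x_1}{r^2+\nu^2t}+o(a).
\]
Since $\sqrt a\,r\to\infty$, for each such $t$ the cosine has modulus at least $1/2$
on at least half of $B_r$. For fixed $c>0$, the set $\{|\nabla w|>ca\}$ has measure
$O(a^{-N-2})$. This is $o(r^N/a)$, because $r^N=(\ell a)^{-2}$. Together with
\eqref{small}, this proves \eqref{pulse}.

\paragraph{Step 3: a test function.}
Let $\Phi(t):=e^{t\Delta}\phi_k$. By Fact 1,
\begin{equation}\label{Phi}
0\le\Phi\le1,\qquad|\Phi(t)-\phi_k|_{L^\infty}\le Ct/r^2,\qquad
|\Phi(t)|_H\le Cr^N(r^2+t)^{-N/4}.
\end{equation}
There is $d\in W^{1,2}(0,T;H)\cap L^2(0,T;V_2)$ with
\[
\partial_td-\Delta d+\mu d=\mathbf 1_{(0,\tau)}\mu\Phi,\qquad d(0)=0,\qquad
0\le d\le\Phi.
\]
Indeed, with $\mu\wedge n$ in place of $\mu$, the inequalities hold by comparison.
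The terms containing the potential are then bounded in $\sH$, and we let
$n\to\infty$. Taking $\varphi=d$ in \eqref{potw}, with $F$ from \eqref{F}, gives
\begin{equation}\label{I}
I:=\int_0^\tau\!\!\int_\Omega\mu p\,\Phi=(F,d)_\sH.
\end{equation}

Put $y(t):=\int_\Omega d(t)\phi_k$ and
$D:=\int_0^\tau\!\int_\Omega\mu(\Phi-d)\phi_k$. We have
\begin{equation}\label{y}
y'=\int_\Omega\mu\bigl(\mathbf 1_{(0,\tau)}\Phi-d\bigr)\phi_k+O(r^{N-2}).
\end{equation}
Thus $y\le D+o(r^N)$ on $(0,\tau)$, and $y(\tau)=D+o(r^N)$. On $S$ we have $\phi_k=1$
and $\Phi\ge1/2$. By \eqref{pulse},
\[
D\ge ca\int_S(\Phi-d)\ge\frac{c^2}2r^N-c\sup_{(0,\tau)}y
\ge\frac{c^2}2r^N-cD-o(r^N).
\]
Hence $y(\tau)\ge c_1r^N$ for some $c_1>0$. By \eqref{y} and \eqref{quiet}, there is
$c_2\in(0,1)$ such that $y\ge c_1r^N/2$ on $(\tau,c_2r^2)$. Since $d$ and all terms
of $F_1$ are nonnegative,
\[
(F_1,d)_\sH\ge\ell^{-1}r^{-(N+2)/2}\int_0^{r^2}y\,dt\ge c\,\ell^{-1}r^{N/2+1}.
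\]

The rest of the source is $F_2:=F-F_1=M_\eta\eta-\lambda p-\omega\cdot\nabla z$. By
\eqref{pest} and \eqref{small}, $|F_2(t)|_H\le C(1+t|z(t)|_{V_0})$. Using \eqref{Phi}
and $N>4$, we obtain
\[
|(F_2,d)_\sH|\le Cr^N\int_0^T\frac{1+t|z(t)|_{V_0}}{(r^2+t)^{N/4}}\,dt\le Cr^{N/2+2}.
\]
So \eqref{I} yields the lower bound
\begin{equation}\label{lower}
I\ge c\,\ell^{-1}r^{N/2+1}.
\end{equation}

\paragraph{Step 4: conclusion.}
Suppose that $\partial_tp\in L^2(0,T;V_{-s})$ with $0\le s<s_N$. We test \eqref{potw}
with $\Phi$ times functions in $C_c^\infty(0,T)$. This gives, for a.e. $t$,
\[
\int_\Omega\mu p\,\Phi=\langle\partial_tp,\Phi\rangle_{V_s}+(p,\Delta\Phi)_H+(F,\Phi)_H.
\]
By Fact 1, scaling, and interpolation between integer powers of $\Lambda$,
\[
|\Phi(t)|_{V_s}\le|\phi_k|_{V_s}\le Cr^{N/2-s},\qquad
|\Delta\Phi(t)|_{L^{2N/(N+2)}}\le Cr^{N/2-1}.
\]
We integrate over $(0,\tau)$ and use \eqref{pest}, obtaining
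$I\le C(\sqrt\tau\,r^{N/2-s}+\tau r^{N/2-1})$. Comparison with \eqref{lower} gives
\[
\ell^{-1}\le C\bigl(\ell^{3/2}r^{s_N-s}+\ell^3r^{2s_N}\bigr).
\]
Since $r=e^{-\ell}$, this is false for large $k$. This proves (III-A).

In (III-B) we have $s_N>1$, and (III-A) applies to every admissible control. A
solution in $\sZ$ would be the weak solution, contradicting (III-A) with $s=1$. \qed

\section{Proof of Main Theorem \ref{T4}}

With the given data, $\eta\equiv0$ and $\omega\equiv0$ at every admissible control.
Put
\[
\Xi(y):=\nu^2y+\alpha(0)\nabla f_\e(y)\quad(y\in\R^N),\qquad
\sigma(y):=\nu^2y+\frac{\alpha(0)\,y}{\sqrt{\e^2+y^2}}\quad(y\in\R).
\]
By Section 4, an optimal control satisfies $v=-z\in\sZ_0$, where
\begin{equation}\label{red}
\partial_t\theta-\dv\Xi(\nabla\theta)=v,\qquad
-\partial_tz-\dv\bigl(\nabla\Xi(\nabla\theta)\nabla z\bigr)=M_\theta(\theta+1),
\qquad z(T)=0.
\end{equation}
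A number $L>2$ will be fixed later. Let
$X_L:=\{\theta_0\in V_0\mid|\nabla\theta_0|\le L\}$, with the uniform metric. Let
$\mathcal O(\theta_0)$ be the set of optimal $v$ for the initial angle $\theta_0$. We
do not need this set to be a singleton.

\begin{lem}\label{L5}
The union of the sets $\mathcal O(\theta_0)$, $\theta_0\in X_L$, is relatively
compact in $C(\overline Q)$. If $\theta_{0,n}\to\theta_0$ in $X_L$ and
$v_n\in\mathcal O(\theta_{0,n})$, then a subsequence converges uniformly to some
$v\in\mathcal O(\theta_0)$, and its states converge in $C([0,T];H)$.
\end{lem}

\begin{proof}
Comparison of the cost with that of $v=0$ bounds $v$ in $\sH$. The energy estimates
then bound $\theta$ and $z$ in $L^\infty(0,T;H)$. Since
$\Xi(y)=(\nu^2+\alpha(0)/f_\e(y))\,y$, both equations in \eqref{red} can be read as
linear ones, with coefficients between $\nu^2$ and $\nu^2+\alpha(0)/\e$.

The initial and terminal values are bounded. By the Gaussian bound, a source in
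$L^\infty(0,T;L^m(\Omega))$ therefore gives a solution in
$L^\infty(0,T;L^{m'}(\Omega))$ whenever $1/m-1/m'\le1/N$. Finitely many applications
bound $\theta$ and $z$ in $L^\infty(Q)$. The claims now follow from the H\"older
estimate of Fact 2 and from Proposition \ref{P1}.
\end{proof}

A \emph{profile} is a continuous function $h$ on $[0,1]$ with finitely many affine
pieces, which vanishes near $0$ and $1$ and satisfies $|h'|\le L$. We identify it
with $h(|x|)\in X_L$. Below, $E$ denotes a finite union of intervals with closure in
$(0,1)$, and finite sets of points are ignored. Let $\vol E$ be the volume of
$\{x\mid|x|\in E\}$. For $v\in C(\overline Q)$ and an interval $(a,b)$, put
\[
W_v\bigl((a,b)\bigr):=\int_{|x|=b}v(0)-\int_{|x|=a}v(0)
-(N-1)\int_{a<|x|<b}\frac{v(0)}{|x|},
\]
and extend $W_v$ additively. For fixed $E$, the number $W_v(E)$ is continuous under
uniform convergence of $v$. By the divergence theorem,
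\begin{equation}\label{W}
W_v(E)=\int_{|x|\in E}\frac x{|x|}\cdot\nabla v(0)\,dx\qquad
\text{if }v(0)\in W^{1,1}(\Omega).
\end{equation}

The next identity is the conservation of the Hamiltonian. Its right side is
continuous under the convergence in Lemma \ref{L5}, although its left side depends
nonlinearly on $h'$.

\begin{keyLem}\label{K2}
Let $\theta_0=h$ be a profile, whose nonzero slopes $y_j$ are taken on disjoint sets
$E_j$. Then every $v\in\mathcal O(h)$, with state $\theta$, satisfies
\begin{equation}\label{ham}
\sum_j\sigma(y_j)W_v(E_j)=\frac12|v(0)|_H^2
+\frac{M_\theta}2\bigl(|\theta(T)+1|_H^2-|\theta_0+1|_H^2\bigr).
\end{equation}
\end{keyLem}

\begin{proof}
Let $h_n\in C_c^\infty(0,1)$ be mollifications of $h$, and let
$m_n:=\dv\bigl(\sigma(h_n'(|x|))\,x/|x|\bigr)$. The functions $\sigma(h_n')$ have
uniformly bounded variation. So $m_n$ converges weakly as a measure to
$m:=\dv\Xi(\nabla\theta_0)$, with supports in a fixed compact set. By \eqref{W} and
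density, the left side of \eqref{ham} equals $-\int v(0)\,dm$.

Let $[\theta_n,z_n]$ solve \eqref{red} with initial angle $h_n(|x|)$ and the same
$v$. Then $\theta_n\to\theta$ in $C([0,T];H)\cap\sV_0$, and $\theta_n$ is bounded in
$L^\infty(Q)$. By Fact 2 and uniqueness for the limit equation, $z_n\to z=-v$
uniformly, and weakly in $\sV_0$.

We claim that $w_n:=\partial_t\theta_n$ belongs to $\sZ_0$ and solves
\[
\partial_tw_n-\dv\bigl(\nabla\Xi(\nabla\theta_n)\nabla w_n\bigr)=\partial_tv,\qquad
w_n(0)=m_n+v(0).
\]
To see this, extend $v$ by zero beyond $T$, recalling that $v(T)=0$. The forward
difference quotients of $\theta_n$ in time solve linear equations. Their coefficients
are uniformly elliptic and bounded, and converge in measure to
$\nabla\Xi(\nabla\theta_n)$. Their sources converge to $\partial_tv$ in $\sV_0^*$.
Their initial values converge to $m_n+v(0)$ in $H$, by Fact 4. So the quotients are
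bounded in $\sZ_0$, and the claim follows in the limit.

Pairing the equations of $w_n$ and $z_n$ gives
\[
-\bigl(m_n+v(0),z_n(0)\bigr)_H=\langle\partial_tv,z_n\rangle_{\sV_0}
-\frac{M_\theta}2\bigl(|\theta_n(T)+1|_H^2-|\theta_n(0)+1|_H^2\bigr).
\]
We let $n\to\infty$ and use
$\langle\partial_tv,v\rangle_{\sV_0}=-\frac12|v(0)|_H^2$. The result is \eqref{ham}.
\end{proof}

To treat all optimal controls at once, define
\[
\mathfrak m(\theta_0,E):=\min\{W_v(E)\mid v\in\mathcal O(\theta_0)\}.
\]
By Lemma \ref{L5}, the minimum is attained, and $\mathfrak m(\cdot,E)$ is lower
semicontinuous on $X_L$.

\begin{lem}[Splitting]\label{L6}
Let $h$ be a profile with $h'=y$ on $E$, and let $-L\le y_-<y<y_+\le L$. Define
$\varrho_\pm,\pi_\pm\in(0,1)$ by $\varrho_-+\varrho_+=\pi_-+\pi_+=1$ and
\[
y=\varrho_-y_-+\varrho_+y_+,\qquad\sigma(y)=\pi_-\sigma(y_-)+\pi_+\sigma(y_+).
\]
Then there are partitions $E=E_n^-\cup E_n^+$ and profiles $h_n\to h$ in $X_L$, with
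$h_n=h$ outside $E$ and $h_n'=y_\pm$ on $E_n^\pm$, such that
\[
\vol E_n^\pm\to\varrho_\pm\vol E,\qquad
\liminf_{n\to\infty}\mathfrak m(h_n,E_n^\pm)\ge\pi_\pm\,\mathfrak m(h,E).
\]
\end{lem}

\begin{proof}
Cut each interval of $E$ into $n$ equal parts, and cut each part in the ratio
$\varrho_-:\varrho_+$. This defines $E_n^\pm$ and $h_n$. Only the last assertion
needs proof.

Take any $v_n\in\mathcal O(h_n)$, and any subsequence along which
$v_n\to v\in\mathcal O(h)$ as in Lemma \ref{L5}. In \eqref{ham} for $h_n$, the right
side converges, and so do the terms coming from outside $E$. Using \eqref{ham} for
$h$, and then additivity, we get
\begin{align*}
\sigma(y_-)W_{v_n}(E_n^-)+\sigma(y_+)W_{v_n}(E_n^+)&\to\sigma(y)W_v(E),\\
W_{v_n}(E_n^-)+W_{v_n}(E_n^+)&\to W_v(E).
\end{align*}
Since $\sigma$ is strictly increasing, these relations imply
$W_{v_n}(E_n^\pm)\to\pi_\pm W_v(E)\ge\pi_\pm\mathfrak m(h,E)$.
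\end{proof}

\paragraph{Step 1: the starting configuration.}
Let $\theta_0=0$ and $v\in\mathcal O(0)$. The maximum principle in \eqref{red} gives
\[
|\theta|_{L^\infty}\le T|v|_{L^\infty}\le T^2M_\theta(1+|\theta|_{L^\infty}).
\]
Hence $|\theta|\le1/3$, and the source of $z$ is positive. By Fact 2, $v(0)<0$ in
$\Omega$. The set $\mathcal O(0)$ is compact in $C(\overline Q)$, and its elements
vanish on $\Gamma$. So $-\int_{|x|=1/2}v(0)\ge c>0$ on this set, while
$\int_{|x|=b}v(0)\to0$ uniformly as $b\uparrow1$. For $b$ close to $1$, it follows
that
\[
\mathfrak m(0,E_0)>0,\qquad E_0:=(1/2,b).
\]

\paragraph{Step 2: amplification.}
A \emph{configuration} is a profile $h$ with a finite family $\mathcal F$ of disjoint
sets $E$ such that $h'=0$ on $E$ and $\mathfrak m(h,E)>0$. We put
\[
\mathcal S(h,\mathcal F):=\sum_{E\in\mathcal F}\mathfrak m(h,E)^q\,(\vol E)^{1-q}.
\]
On a set $E\in\mathcal F$ we apply Lemma \ref{L6} three times. We split the slope $0$
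into $-1$ and $2$, then $-1$ into $-L$ and $0$, and then $2$ into $0$ and $L$. This
produces two disjoint subsets of $E$ with slope $0$. With
$\pi_*:=\sigma(2)/(\sigma(1)+\sigma(2))$, the products of the factors in Lemma
\ref{L6} are
\begin{align*}
\varrho_1&=\frac23\Bigl(1-\frac1L\Bigr),&
\pi_1&=\pi_*\Bigl(1-\frac{\sigma(1)}{\sigma(L)}\Bigr),\\
\varrho_2&=\frac13\Bigl(1-\frac2L\Bigr),&
\pi_2&=(1-\pi_*)\Bigl(1-\frac{\sigma(2)}{\sigma(L)}\Bigr).
\end{align*}
Since $\sigma(2)<2\sigma(1)$, we have $\pi_*\ne2/3$. Strict convexity of
$\xi\mapsto\xi^q$ gives
\[
\lim_{L\to\infty}\sum_{i=1}^2\pi_i^q\varrho_i^{1-q}
=\frac23\Bigl(\frac{\pi_*}{2/3}\Bigr)^q+\frac13\Bigl(\frac{1-\pi_*}{1/3}\Bigr)^q>1.
\]
We now fix $L$ and $\kappa>1$ with $\sum_i\pi_i^q\varrho_i^{1-q}>\kappa$.

We carry out these splittings on all sets of $\mathcal F$, one after another, each
with $n$ large. By lower semicontinuity, each splitting decreases $\mathfrak m$
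arbitrarily little on the finitely many other sets in use. We obtain a configuration
$(\tilde h,\tilde{\mathcal F})$, with $\tilde h$ arbitrarily close to $h$ in $X_L$,
such that
\[
\mathcal S(\tilde h,\tilde{\mathcal F})\ge\kappa\,\mathcal S(h,\mathcal F).
\]

\paragraph{Step 3: the limit.}
Starting from $(h_0,\mathcal F_0):=(0,\{E_0\})$, we iterate Step 2. Given
$(h_k,\mathcal F_k)$, lower semicontinuity provides $\delta_k>0$ such that
\begin{equation}\label{nbhd}
\mathfrak m(\theta_0,E)\ge\tfrac12\mathfrak m(h_k,E)\quad
\text{for }E\in\mathcal F_k\text{ and }\theta_0\in X_L\text{ with }
|\theta_0-h_k|_{L^\infty}\le\delta_k.
\end{equation}
We require $\delta_k\le\delta_{k-1}/2$ for $k\ge1$, and choose $h_{k+1}$ within
$\delta_k/2$ of $h_k$. Then $h_k$ converges to a radial function $\theta_0\in X_L$,
supported in $\{1/2\le|x|\le b\}$, to which \eqref{nbhd} applies for every $k$.

Let $v\in\mathcal O(\theta_0)$. It is continuous by Lemma \ref{L5}. If
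$v(0)\in W^{1,q}(\Omega)$, then \eqref{W}, H\"older's inequality and \eqref{nbhd} give
\[
\int_\Omega|\nabla v(0)|^q\ge\sum_{E\in\mathcal F_k}W_v(E)^q(\vol E)^{1-q}
\ge2^{-q}\kappa^k\,\mathcal S(h_0,\mathcal F_0)\qquad\text{for all }k.
\]
This is impossible, so $v(0)\notin W^{1,q}(\Omega)$. Finally, $v(t)\to v(0)$
uniformly as $t\downarrow0$, and $W^{1,q}(\Omega)$ is reflexive. Hence $v(t)$ cannot
stay bounded in $W^{1,q}(\Omega)$ along any sequence $t\downarrow0$. \qed

\end{document}
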